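# VARIANCE FUNCTION ESTIMATION WITH MANY REGRESSION PARAMETERS: A DISTRIBUTION-FREE CORRECTION FOR LEVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variance function estimates based on squared residuals can be corrected for the degrees of freedom spent on the mean, but they are inefficient under heavy tails. Estimates based on absolute residuals resist heavy tails, but the correction they need depends on the unknown error distribution. We ask whether both advantages can be had at once.

We consider a linear model with $N$ observations, an arbitrary fixed design of rank $p$, and a smooth, identifiable parametric variance function that does not involve the mean. The errors are independent and identically distributed, with finite variance and a bounded density that is positive and continuous at the median. We construct exactly unbiased estimating equations from minimized sums of absolute residuals. The resulting estimator is $N^{1/2}$ consistent when $p$ is at most a small fixed fraction of $N$. When $p/N\to0$, it behaves to first order as though the means were known. No condition is placed on the leverages.

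For symmetric errors with more than two moments and $p/N\to0$, the same first order result holds for other transformations of the residuals, and an adaptive version attains the known-mean information bound when the information is finite. Under mild further conditions, $p/N\to0$ is also necessary for such efficiency, for every sequence of designs.

## 1. INTRODUCTION

Let the data follow the heteroscedastic linear model

$$Y_i=x_i^t\beta+\sigma g(z_i,\theta)\epsilon_i,\qquad i=1,\dots,N. \tag{1.1}$$

The $\epsilon_i$ are independent and identically distributed with mean 0, variance 1 and otherwise unknown law. The design matrix $X$ has rank $p\ge1$, and interest centers on $\theta$ $(r\times1)$. A leading case is $g(z_i,\theta)=\exp(z_i^t\theta)$, as in Harvey (1976) and Box and Meyer (1986).

Davidian and Carroll (1987) studied estimators of $\theta$ that regress a transformation $T$ of the absolute residuals on its expectation. Two of their points pull in different directions. First, the choice of $T$ matters: with 5% contamination of the normal law, absolute residuals are twice as efficient as squared residuals. Second, fitting $\beta$ creates a bias depending on $p/N$, which is serious in settings such as fractional factorials. For squared residuals they showed that adjusting for the leverages $h_{ii}$ gives the restricted maximum likelihood method of Patterson and Thompson (1971). They suggested, without pursuing it, that absolute residuals could be adjusted too. Their theory for leverage-adjusted methods assumes $N^{1/2}\max h_{ii}\to0$, which forces $p=o(N^{1/2})$.

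Is there a correction for absolute residuals that is exact for every design and every error law? If so, how many regression parameters can be fitted before robust estimation of $\theta$ must lose efficiency?

Existing work does not appear to settle this. The classical theory of robust residual methods needs $p$ to grow slowly, see Bickel (1978), and Mammen (1996) exhibited a bias of order $p/N$ in the distribution of residuals. Lambardi di San Miniato (2022) reduces the bias of the mean absolute residual with the help of a density estimate. For smooth estimating equations with identically distributed observations, Lin et al. (2024) show that the jackknife permits dimensions up to about $N^{2/3}$. Cattaneo, Jansson and Newey (2018) and Kline, Saggio and Sølvsten (2020) allow $p$ proportional to $N$ but use quadratic forms, while Kolar and Sharpnack (2012) assume sparsity. Zhou, Venkataramanan and Zou (2026) point to leverage as an obstacle to estimating a scale function from residuals when $p$ is proportional to $N$.

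Our conclusions, under the conditions of Section 3, are these.

(I). No rescaling of the absolute residuals by constants depending on the design can give $N^{1/2}$ consistency in general once $p/N^{1/2}\to\infty$.

(II). An exact correction nevertheless exists. Enlarging the regression model makes the effect of fitting the same for observations whose variances are to be compared.

(III). The corrected absolute residual estimator is $N^{1/2}$ consistent for all designs with $p/N$ below a positive constant. If $p/N\to0$, it has the known-mean limit distribution. Neither symmetry nor a fourth moment is needed.

(IV). For symmetric errors with more than two moments and finite Fisher information, full efficiency is attainable whenever $p/N\to0$. Apart from a degenerate case, it is attainable only then.

Enlarging a design by permuted copies of itself is an idea from exact testing: see Lei and Bickel (2021), Wen, Wang and Wang (2022), Guan (2024) and, for robust tests including a test of dispersion, Hilbert, MacEachern and Zhang (2024). Our variance bound for a minimized criterion follows the approach of Boucheron and Massart (2011). We also use the rounding device of Le Cam (1956), the pilot sample of Bickel (1982) and the score criterion of Cox (1985). What is new is the estimating equation, its expansion for arbitrary designs, and the resulting necessary and sufficient condition.

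Section 2 establishes (I). The estimators are defined in Section 3, their theory is given in Section 4, and special cases are treated in Section 5. Proofs are in the appendices.

## 2. AN EXAMPLE: WHY RESCALING THE RESIDUALS FAILS

Take two groups of $N/2$ observations, with $z_i=0$ or 1 and $g=\exp(\theta z_i)$. Group 0 has a single unknown mean. Group 1 consists of cells of $m$ replicates, each cell having its own mean, so that $p=1+N/(2m)$. Suppose $p/N\to0$ and $p/N^{1/2}\to\infty$. Let $\bar r_0,\bar r_1$ be the mean absolute least squares residuals in the two groups, and consider

$$\hat\theta=\log(\bar r_1/b_1)-\log(\bar r_0/b_0),$$

where $b_0,b_1$ depend only on the design. Studentizing is the choice $(1-h_{ii})^{1/2}$.

A standardized residual in a cell has the form $a\epsilon_1-W$, where $a=1-1/m$, $W$ is independent of $\epsilon_1$, and $EW^2=a/m$. For normal errors,

$$E|a\epsilon_1-W|\,/\,E|\epsilon_1|=(1-1/m)^{1/2}.$$

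For double exponential errors, whose scale is $b=2^{-1/2}$,

$$E|a\epsilon_1-w|=|w|+ab\exp\{-|w|/(ab)\}=ab+w^2/(2ab)+O(|w|^3).$$

The ratio is then $a+1/m+O(m^{-3/2})=1+O(m^{-3/2})$. To this order, double exponential residuals need no correction at all.

Changing one observation by $x$ changes a sum of absolute residuals by at most $2|x|$, so $\bar r_0$ and $\bar r_1$ have variance $O(N^{-1})$ by the Efron–Stein inequality. Hence

$$\hat\theta-\theta=\log(b_0/b_1)+o_p(p/N)-\begin{cases}p/N&\text{(normal errors)},\\ 0&\text{(double exponential errors)}.\end{cases}$$

Whatever the constants, the bias is at least about $p/(2N)$ under one of the two laws, and this is of larger order than $N^{-1/2}$.

## 3. ESTIMATION OF θ

The quantities $X$, $p$, $\beta$ and $z_i$ may change with $N$, while $r$, $\theta$, $\sigma$ and the error law are fixed. Put $\gamma=p/N$ and $e_i=\sigma\epsilon_i$, and let $\mu$ be the median of $e_i$. For a trial value $\tau$ of $\theta$, define

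$$\nu_i(\tau)=\log g(z_i,\tau),\qquad w_i(\tau)=\nabla\nu_i(\tau)-N^{-1}\sum_j\nabla\nu_j(\tau),\qquad \xi(\tau)=N^{-1}\sum_i w_i(\tau)w_i(\tau)^t.$$

We omit the argument when $\tau=\theta$. The basic conditions are as follows.

**(G)** The parameter set $\Theta$ is compact and convex, with $\theta$ in its interior. The $\nu_i$ and their first two derivatives are bounded on $\Theta$, uniformly in $i$ and $N$. For some fixed $c>0$, the empirical variance of $\{\nu_i(\tau)-\nu_i(\theta)\}$ is at least $c|\tau-\theta|^2$ for all $\tau\in\Theta$.

**(E)** The errors have a bounded density that is positive and continuous at the median.

Condition (G) implies that the eigenvalues of $\xi$ are at least $c$. In the log-linear model it holds if the $z_i$ are bounded and their covariance matrix is uniformly nonsingular. Neither condition involves $X$.

### 3.1 An exactly unbiased estimating equation

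Let $K=\lceil\gamma^{-1/2}\rceil$. Choose a permutation $\pi$ of $\{1,\dots,N\}$ with $\lfloor N/K\rfloor$ cycles of length $K$ and the remaining indices fixed. Write $\bar w_i(\tau)$ for the average of the $w_j(\tau)$ over the cycle containing $i$. We require the cycles to be balanced:

$$\sup_{\tau\in\Theta}N^{-1}\sum_i|\bar w_i(\tau)|^2\le C_0K^{-2/(r+2)}. \tag{3.1}$$

For a suitable constant $C_0$, at least half of all such permutations qualify; see Appendix A. The choice does not involve the responses.

Let $\pi$ act on vectors by permuting coordinates, and let $Q(\tau)$ have rows $x_i^t/g(z_i,\tau)$. Define $S_\tau$ to be the span of the constant vector and the columns of

$$Q(\tau),\ \pi Q(\tau),\ \dots,\ \pi^{K-1}Q(\tau).$$

Then $\pi S_\tau=S_\tau$ and $\dim S_\tau\le Kp+1\le3\gamma^{1/2}N$.

We pair a transformation $T$ with a base loss $\rho$. For $T(x)=|x|$, take $\rho(x)=2|x|$. For $T$ in the class $\mathcal T$ of even, twice continuously differentiable functions with compact support, take

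$$\rho(x)=2M(T)\{(1+x^2)^{1/2}-1\},\qquad M(T)=1+\sup_x\,(1+x^2)^{3/2}(|T|+|T'|+|T''|)(x).$$

In both cases $\rho+aT$ is convex whenever $|a|\le1$. For a weight vector $a\in[-1,1]^N$, put

$$A_T(a,\tau)=\min_{f\in S_\tau}\sum_i(\rho+a_iT)\{Y_i/g(z_i,\tau)-f_i\}.$$

Let $c_0$ be a constant bounding all $|w_i(\tau)|$, and let $a^{(l)}$ have entries $w_{il}(\tau)/c_0$. The estimating function $U_T(\tau)$ has components

$$U_{T,l}(\tau)=\frac{c_0}{N}\Big\{A_T(a^{(l)},\tau)-\frac1K\sum_{k=0}^{K-1}A_T(\pi^ka^{(l)},\tau)\Big\},\qquad l=1,\dots,r. \tag{3.2}$$

For $T(x)=|x|$, this compares a weighted sum of absolute residuals with the sums obtained after rotating the weights and refitting.

**Theorem 3.1.** *Suppose only that the errors are exchangeable. For every $N$, $X$, $\beta$ and $a$, the joint law of $A_T(\pi^ka,\theta)$, $k=0,\dots,K-1$, is invariant under cyclic shifts. In particular, if $E|\epsilon|<\infty$, then $E\,U_T(\theta)=0$.* □

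Unbiasedness comes from the invariance of $S_\tau$. We work with minimized criteria because their fluctuations can be controlled even when some fitted values are unstable.

### 3.2 Absolute residuals

Start from the unweighted absolute residual estimator $\hat\theta_*$. This minimizes $\sum\{|r_i|-\eta g(z_i,\tau)\}^2$ over $\eta\ge0$ and $\tau\in\Theta$, where the $r_i$ are ordinary least squares residuals. With $T(x)=|x|$, set

$$\hat B=\min_x N^{-1}\sum_i|r_i/g(z_i,\hat\theta_*)-x|,\qquad \Phi(\tau)=\tau+\{\hat B\,\xi(\tau)\}^{-1}U_T(\tau).$$

Let $\Delta_j=2^{-j}\gamma^{1/8}$, and let $n$ be the first index with $\Delta_n\le N^{-1/2}$. Obtain $\tau_0$ by rounding $\hat\theta_*$ to the lattice $r^{-1/2}\Delta_0\mathbb Z^r$, and $\tau_{j+1}$ by rounding $\Phi(\tau_j)$ to $r^{-1/2}\Delta_{j+1}\mathbb Z^r$. The estimator is

$$\hat\theta_A=\Phi(\tau_n).$$

Computing it takes $O(K\log N)$ weighted least absolute deviation fits. Here and below, if a step is undefined we return $\hat\theta_*$.

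### 3.3 Other transformations

Given a sequence $T_1,T_2,\dots$ in $\mathcal T$, let $J_N$ be the largest $J$ with

$$J+\max_{j\le J}M(T_j)\le\log(1/\gamma).$$

Fit least squares to the first $n_0=\lceil\gamma^{1/2}N\rceil$ observations alone, and divide these residuals by $g(z_i,\tau_n)$ to obtain $\tilde e_i$. Let $\tilde V_j$ be the empirical variance of the $T_j(\tilde e_i)$, and let $\tilde B_j$ be the average of the $\tilde e_iT_j'(\tilde e_i)$. For an index $\hat\jmath\le J_N$, take one further step,

$$\tau_n+\{\tilde B_{\hat\jmath}\,\xi(\tau_n)\}^{-1}U_{T_{\hat\jmath}}(\tau_n). \tag{3.3}$$

*A prescribed transformation.* Let $T$ be even and twice continuously differentiable on $(0,\infty)$, for example $|x|^\lambda$ or $\log|x|$. Take $T_j(x)=T(x)\chi(j^{-1}\log|x|)$, where $\chi$ is a smooth cutoff with compact support that equals 1 near 0. Take $\hat\jmath=J_N$, and call the result $\hat\theta_T$.

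*An estimated transformation.* Take a sequence in $\mathcal T$ that is uniformly dense among the even continuous functions of compact support. Let $\hat\jmath$ minimize $\tilde V_j-2\tilde B_j$ over $j\le J_N$, and call the result $\hat\theta_E$.

All these estimators are unchanged when a vector $Xb$ is added to $Y$, so their distributions do not depend on $\beta$.

## 4. AN ASYMPTOTIC THEORY FOR ARBITRARY DESIGNS

We say that an estimator has the *known-mean expansion* with influence function $\varphi$ if, uniformly in $\beta$,

$$N^{1/2}(\hat\theta-\theta)=\xi^{-1}N^{-1/2}\sum_iw_i\varphi(e_i)+o_p(1). \tag{4.1}$$

The right side does not involve $X$. Since the $w_i$ are bounded and sum to zero, (4.1) with $E\varphi^2(e)<\infty$ implies that $\hat\theta$ is asymptotically normal with mean $\theta$ and covariance matrix $\operatorname{var}\{\varphi(e)\}(N\xi)^{-1}$.

### 4.1 Absolute residuals

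**Theorem 4.1.** *Assume (1.1), (G) and (E).*

*(a) There is a constant $\gamma_0>0$ such that $\hat\theta_A-\theta=O_p(N^{-1/2})$ for every sequence of designs with $p\le\gamma_0N$. The constant may depend on the variance model and the law of $e$, but not on $X$ or $\beta$.*

*(b) If $p/N\to0$, then $\hat\theta_A$ satisfies (4.1) with $\varphi(x)=|x-\mu|/E|e-\mu|$.* □

Leverages equal to one are allowed, and $p/N$ may tend to zero arbitrarily slowly. Some bound on $p/N$ is needed in (a), since $\theta$ is not identified in the example of Section 2 with $m=1$.

### 4.2 General and efficient transformations

When the density $f_e$ of $e$ is locally absolutely continuous, write

$$\ell=-f_e'/f_e,\qquad s(x)=x\ell(x)-1,\qquad \mathcal I=Es^2(e).$$

If $\beta$ and the law of $\epsilon$ were known, with $\sigma$ unknown, the information for $\theta$ would be $N\mathcal I\xi$. We call an estimator *efficient* if it satisfies (4.1) with $\varphi=s/\mathcal I$.

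**Theorem 4.2.** *Assume (1.1), (G) and (E). Suppose that the errors are symmetric, that $E|\epsilon|^q<\infty$ for some $q>2$, and that $p/N\to0$.*

*(a) If $ET^2(e)<\infty$, $E|eT'(e)|<\infty$ and $B=E\{eT'(e)\}\ne0$, then $\hat\theta_T$ satisfies (4.1) with $\varphi=T/B$.*

*(b) If $f_e$ is locally absolutely continuous and $\mathcal I<\infty$, then $\hat\theta_E$ is efficient.* □

### 4.3 Necessity

Let $H=(h_{ij})$ be the orthogonal projection onto the columns of $Q(\theta)$.

**Theorem 4.3.** *Assume (1.1) and (G), with $f_e$ locally absolutely continuous, $E\ell^2(e)<\infty$ and $\mathcal I<\infty$. Suppose that some estimator satisfies (4.1), where $E\varphi^2(e)<\infty$ and $E\{\varphi(e)s(e)\}\neq0$. Then*

$$N^{-1}\sum_ih_{ii}|w_i|^2\to0. \tag{4.2}$$

□

The estimator here may use knowledge of the error law. Integration by parts gives $E\{\varphi(e)s(e)\}=1$ for each influence function in Theorems 4.1 and 4.2.

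For every $\zeta>0$,

$$p=\sum_i h_{ii}\le\#\{i:|w_i|\le\zeta\}+\zeta^{-2}\sum_i h_{ii}|w_i|^2.$$

Thus (4.2) forces $p/N\to0$, provided that

$$\lim_{\zeta\to0}\limsup_{N\to\infty}N^{-1}\#\{i:|w_i|\le\zeta\}=0. \tag{4.3}$$

This condition excludes only the case in which a positive fraction of the observations have vanishing weight in (4.1).

**Corollary 4.4.** *Assume (1.1), (G), (E) and (4.3). Let the errors be symmetric, with $E|\epsilon|^q<\infty$ for some $q>2$ and finite Fisher information for location and scale. For any sequence of designs, an efficient estimator of $\theta$ exists if and only if $p/N\to0$.* □

## 5. APPLICATIONS AND FURTHER RESULTS

### 5.1 Comparison of methods

Under the conditions of Theorem 4.2, each estimator has asymptotic covariance matrix $V(N\xi)^{-1}$, with $V$ as in Table 1. Squared residuals also require a finite kurtosis $\kappa$, where $\kappa=0$ for normal errors.

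**Table 1.** Variance factors $V$, valid for every design with $p/N\to0$.

| Transformation | $V$ | Normal | Double exponential |
|---|---|---|---|
| Square | $(2+\kappa)/4$ | 0.500 | 1.250 |
| Absolute value | $\operatorname{var}\lvert\epsilon\rvert/(E\lvert\epsilon\rvert)^2$ | 0.571 | 1.000 |
| Square root | $4\operatorname{var}(\lvert\epsilon\rvert^{1/2})/(E\lvert\epsilon\rvert^{1/2})^2$ | 0.721 | 1.093 |
| Logarithm | $\operatorname{var}(\log\lvert\epsilon\rvert)$ | 1.234 | 1.645 |
| Estimated | $1/\mathcal I$ | 0.500 | 1.000 |

The first four formulas are those obtained for fixed $p$ in Section 5 of Davidian and Carroll (1987). Their efficiency comparisons under contamination therefore hold for the corrected estimators throughout the range $p=o(N)$.

### 5.2 Factorial and replicated designs

In a log-linear model with balanced two-level factors coded $\pm1$, we have $|w_i|^2=r$, so (4.3) holds. Under the other conditions of Corollary 4.4, dispersion effects can be estimated efficiently exactly when the location effects use a vanishing fraction of the runs. It does not matter which location effects are fitted. In the example of Section 2, efficiency is possible exactly when $m\to\infty$.

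### 5.3 Exact confidence sets

For scalar $\theta$, let $P_+(\tau)$ be the fraction of indices $k$ for which $A_T(\pi^ka^{(1)},\tau)\ge A_T(a^{(1)},\tau)$. Define $P_-(\tau)$ with the inequality reversed. By Theorem 3.1, both are valid $p$-values at $\tau=\theta$. Hence

$$\{\tau:\ P_+(\tau)>\alpha/2,\ P_-(\tau)>\alpha/2\}$$

has coverage at least $1-\alpha$ for every sample size and all exchangeable errors. This is the construction used in the permutation tests cited in Section 1. Any cycle length may be used for this purpose, and $K\ge2/\alpha$ is needed for the set to exclude anything.

## 6. DISCUSSION

The effect of leverage on an absolute residual depends on the error law, so a formula in the $h_{ii}$ cannot remove it. It can instead be made the same within balanced groups of observations, where it cancels. The price is a larger regression model, and to first order that price vanishes whenever $p/N\to0$.

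The argument needs a linear mean and a variance function free of $\beta$, so it does not cover the power of the mean model. We have not found the largest possible $\gamma_0$, nor the best attainable variance when $p/N$ has a positive limit. The tuning constants were chosen to simplify the proofs, and performance in small samples has not been studied.

## APPENDIX A. PROOFS OF THE RESULTS ON ESTIMATION

Positive constants $c,C$ may change from line to line. They may depend on the variance model and the law of $e$, but never on $N$, $X$ or $\beta$, nor on the choice of $T\in\mathcal T$. We write $\|\cdot\|$ for the root mean square of a vector, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, and $[x]_L$ for $x$ clipped to $[-L,L]$.

**Verification of (3.1).** Choose $\pi$ uniformly among permutations of the stated type. Each full cycle is a simple random sample of size $K$, and the fraction of fixed points is at most $K/N\le4/K$. Thus $E\,N^{-1}\sum|\bar w_i(\tau)|^2\le C/K$ for each $\tau$. The $\bar w_i$ are uniformly Lipschitz in $\tau$. Using a net of mesh $K^{-1/(r+2)}$ with at most $CK^{r/(r+2)}$ points, the expected supremum is at most $CK^{-2/(r+2)}$. Markov's inequality gives the claim. □

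**Proof of Theorem 3.1.** The vector with entries $Y_i/g(z_i,\theta)$ differs from $e=(e_i)$ by an element of $S_\theta$. Hence $A_T(a,\theta)$ is a function $A(a;e)$ of the errors. Since $\pi S_\theta=S_\theta$, we have $A(\pi^ka;e)=A(\pi^{k+1}a;\pi e)$ for all $k$ simultaneously. Finally, $\pi e$ and $e$ have the same law. □

For the next two lemmas we normalize the losses. There are two cases.

*Case 1.* $\psi(x)=|x|$ and $\rho_i(x)=(2+a_i)|x|$.

*Case 2.* The errors are symmetric, so that $\mu=0$. For some $T\in\mathcal T$,

$$\psi=\{T-T(0)\}/M(T),\qquad \rho_i(x)=2\{(1+x^2)^{1/2}-1\}+a_i\psi(x).$$

Then $\rho_i$ is even and $1\le(1+x^2)^{3/2}\rho_i''(x)\le3$.

In both cases $\psi$ is 1-Lipschitz, and $\rho_i$ is convex, nonnegative, coercive and 3-Lipschitz, with $\rho_i(0)=0$. Moreover,

$$E\{\rho_i(e_i-\mu-x)-\rho_i(e_i-\mu)\}\ge c\min(x^2,1). \tag{A.1}$$

Indeed, the left side is convex in $x$ and has zero derivative at 0. Its second derivative is bounded below near 0, by (E) in Case 1 and by the bound on $\rho_i''$ in Case 2.

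The first lemma concerns the reduction in the criterion due to fitting. This reduction can be much larger than $N^{1/2}$, but it varies little and its mean is insensitive to the scales of the errors.

**Lemma A.1.** *Assume (E). Let $S\subset\mathbb R^N$ be any subspace of dimension $d\ge1$. Let $u_i$ be constants with $|u_i|\le\delta\le1/4$. Put $v_i=\exp(u_i)e_i-\mu$, $\alpha=(d/N)^{1/4}+\delta$, and*

$$G_a(u)=\sum_i\rho_i(v_i)-\min_{f\in S}\sum_i\rho_i(v_i-f_i).$$

*Then*

$$\operatorname{var}G_a(u)\le N\omega(\alpha),\qquad |EG_a(u)-EG_a(0)|\le CN\delta\alpha^{1/4}.$$

*Here $\omega$ depends only on the law of $e$, and $\omega(\alpha)\to0$ as $\alpha\to0$. If $E|\epsilon|^q<\infty$ for some $q>2$, then $\omega(\alpha)\le C\alpha^c$.*

**Proof.** Put $k_i(v,x)=\rho_i(v-x)-\rho_i(v)$. This function vanishes at $x=0$, is 3-Lipschitz in $x$, and is 6-Lipschitz in $v$. Let $\hat f$ be the minimizer of least norm.

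*Step 1: most fitted values are small.* For $L\ge1$,

$$k_i(v,[x]_L)\le k_i(v,x)+6|v|1\{|v|>L\}.$$

If $|v|\le L$, this holds because $v-[x]_L$ lies between 0 and $v-x$. Otherwise it follows from $\rho_i(v-[x]_L)\le6|v|$.

Since $|v_i-(e_i-\mu)|\le2\delta|e_i|$, (A.1) gives $Ek_i(v_i,x)\ge c\min(x^2,1)-C\delta$. Also $\sum k_i(v_i,\hat f_i)\le0$. Together these yield

$$c\sum_i\min(\hat f_i^2,1)\le CN\delta+6\sum_i|v_i|1\{|v_i|>L\}+\Gamma,$$

where

$$\Gamma=\sup_{f\in S}\Big|\sum_i\{k_i(v_i,[f_i]_L)-Ek_i(v_i,[f_i]_L)\}\Big|.$$

By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), $E\Gamma\le C\,E\sup_f|\sum\varsigma_i[f_i]_L|$, where the $\varsigma_i$ are independent random signs. The functions $i\mapsto[f_i]_L$ form a VC-subgraph class of index at most $d+2$. Their covering number in $\|\cdot\|$ at radius $xL$, $0<x<1$, is therefore at most $(C/x)^{Cd}$. Dudley's entropy bound then gives $E\Gamma\le CL(dN)^{1/2}$; see van der Vaart and Wellner (1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7 and Corollary 2.2.8).

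Since $E|v_i|1\{|v_i|>L\}\le C/L$, the choice $L=(N/d)^{1/4}$ gives

$$E\sum_i\min(\hat f_i^2,1)\le CN\alpha. \tag{A.2}$$

*Step 2: the variance.* Write $G=G_a(u)=\sup_{f\in S}\{-\sum k_i(v_i,f_i)\}$. Let $G^{(i)}$ be its value when $e_i$ is replaced by an independent copy $e_i'$. Using $\hat f$ as a candidate in $G^{(i)}$ shows that

$$G-G^{(i)}\le6\min(|\hat f_i|,D_i),\qquad D_i=2|e_i-e_i'|.$$

The Efron–Stein inequality states that $\operatorname{var}G\le\sum E(G-G^{(i)})_+^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). For $L\ge1$,

$$\min(|\hat f_i|,D_i)^2\le L^2\min(\hat f_i^2,1)+D_i^21\{D_i>L\}.$$

Take $L=\max(1,\alpha^{-1/4})$ and use (A.2). The variance bound follows with

$$\omega(\alpha)=C\big[\alpha^{1/2}+E\,D_1^21\{D_1>\alpha^{-1/4}\}\big],$$

which has the stated properties.

*Step 3: the mean.* Using $\hat f$ as a candidate in $G_a(0)$,

$$G_a(u)-G_a(0)\le\sum_i|k_i(v_i,\hat f_i)-k_i(e_i-\mu,\hat f_i)|.$$

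In Case 2, $|\partial k_i(v,x)/\partial v|\le6\min(|x|,1)$, so the $i$th term is at most $12\delta|e_i|\min(|\hat f_i|,1)$. By the Cauchy–Schwarz inequality and (A.2), the sum has expectation at most $CN\delta\alpha^{1/2}$.

In Case 1, $|\partial k_i(v,x)/\partial v|\le6\cdot1\{|v|\le|x|\}$ almost everywhere. With $\zeta=\min(1,\alpha^{1/4})$, the $i$th term is at most

$$12\delta|e_i|\big[1\{|\hat f_i|>\zeta\}+1\{|e_i-\mu|\le\zeta+2\delta|e_i|\}\big].$$

The first indicators contribute at most $CN\delta\alpha^{1/2}/\zeta$ in expectation, again by (A.2). On the second event $|e_i|\le2(|\mu|+1)$, so its probability is at most $C(\zeta+\delta)$ by (E). The total is at most $CN\delta\alpha^{1/4}$.

For the reverse inequality, use the minimizer at $u=0$, which also satisfies (A.2). □

Let $U$ denote (3.2) computed from the normalized losses. Thus $U=U_T$ in Case 1 and $U=U_T/M(T)$ in Case 2. Put

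$$B=E\{e\,\psi'(e-\mu)\},\qquad Z=N^{-1}\sum_iw_i\psi(e_i-\mu).$$

In Case 1, $B=E|e-\mu|$.

**Lemma A.2.** *Assume (G) and (E). For sufficiently small $\gamma$ and each nonrandom $\tau$ with $|\tau-\theta|\le2\gamma^{1/8}$,*

$$U(\tau)=-B\xi(\tau-\theta)+Z+R(\tau),$$

*where*

$$|ER(\tau)|\le\omega_1(\gamma)|\tau-\theta|,\qquad E|R(\tau)-ER(\tau)|^2\le\omega_1^2(\gamma)/N.$$

*Here $\omega_1(\gamma)\to0$ as $\gamma\to0$. If $E|\epsilon|^q<\infty$ for some $q>2$, then $\omega_1(\gamma)\le C\gamma^c$.*

**Proof.** Apply Lemma A.1 with $S=S_\tau$, $u_i=\nu_i(\theta)-\nu_i(\tau)$ and $\delta=C|\tau-\theta|$. Then $\alpha\le C\gamma^{1/8}$. The vector with entries $Y_i/g(z_i,\tau)$ differs from $(v_i)$ by an element of $S_\tau$. Writing $w_i^\circ=w_i(\tau)-\bar w_i(\tau)$ and $a=a^{(l)}$, we have exactly

$$U_l(\tau)=\frac1N\sum_iw^\circ_{il}\psi(v_i)-\frac{c_0}N\Big\{G_a(u)-\frac1K\sum_kG_{\pi^ka}(u)\Big\}. \tag{A.3}$$

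Keep the subspace $S_\tau$ fixed and set $u=0$. By the argument for Theorem 3.1, all the $G_{\pi^ka}(0)$ have the same mean. Lemma A.1 therefore shows that the last term in (A.3) has mean $O(\alpha^{1/4}|\tau-\theta|)$. By the triangle inequality, its standard deviation is at most $C\{\omega(\alpha)/N\}^{1/2}$.

Now consider the first term. The $w_i^\circ$ are bounded and sum to zero, and (G) and (3.1) give

$$N^{-1}\sum_i|w_i^\circ-w_i|^2\le C\gamma^c. \tag{A.4}$$

The function $\Psi(x)=E\psi\{\exp(x)e-\mu\}$ satisfies $\Psi(x)=\Psi(0)+Bx+O(x^2)$. In Case 2 this holds because $|y\psi'(y)+y^2\psi''(y)|\le1$. In Case 1,

$$\Psi'(x)=\exp(x)\,E[e\operatorname{sign}\{e-\mu\exp(-x)\}]=B+O(x),$$

because the density is bounded.

Also $u_i=-\nabla\nu_i(\theta)^t(\tau-\theta)+O(|\tau-\theta|^2)$. Hence the vector $N^{-1}\sum w_i^\circ\psi(v_i)$ has mean $-B\xi(\tau-\theta)+O(\gamma^c|\tau-\theta|)$, while $EZ=0$. Its difference from $Z$ is a sum of independent terms. By (A.4) and the Lipschitz property of $\psi$, this difference has variance at most $C\gamma^c/N$ in each coordinate. □

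**Lemma A.3.** *Assume (G) and (E). If $\gamma\le\gamma_0$ with $\gamma_0$ sufficiently small, then $|\hat\theta_*-\theta|\le\gamma^{1/8}$ with probability tending to one, and*

$$\big|\hat B-E|e-\mu|\big|\le C\gamma^{1/8}+o_p(1).$$

**Proof.** Put $g_i=g(z_i,\theta)$. Then $r_i=g_ie_i-b_i$, where $b$ is the projection of $(g_ie_i)$ onto the columns of $X$, and $E\|b\|^2\le C\gamma$.

We claim that $\|b\|\le\gamma^{1/4}$ with probability tending to one. By passing to subsequences we may assume that $\gamma$ converges. If the limit is zero, Markov's inequality suffices. Otherwise, split each $e_i$ into a centered bounded part and a centered remainder of arbitrarily small variance. The quadratic form $\|b\|^2$ computed from the bounded parts has mean at most $C\gamma$ and variance $O(N^{-1})$. Projection does not increase the norm of the remainder. Hence $\|b\|\le C\gamma^{1/2}+o_p(1)$, which proves the claim for small $\gamma_0$.

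Put $\eta_0=E|e|$ and $e_i^*=g_i(|e_i|-\eta_0)$. Let $y$ have entries $\hat\eta g(z_i,\hat\theta_*)-\eta_0g_i$. The least squares property gives

$$\|y\|^2\le2\langle e^*,y\rangle+2\|b\|\,\|y\|.$$

We have $\hat\eta\le C\|(r_i)\|=O_p(1)$. Since $g$ is bounded and Lipschitz in $\tau$, symmetrization and Dudley's bound give $\sup_\tau|\langle e^*,g(\cdot,\tau)\rangle|=O_p(N^{-1/2})$. Therefore $\|y\|\le2\|b\|+O_p(N^{-1/4})$.

Dividing $y_i$ by $g(z_i,\hat\theta_*)$ shows that $\|y\|$ is at least a constant times the empirical standard deviation of $\exp\{\nu_i(\theta)-\nu_i(\hat\theta_*)\}$. By (G), this is at least $c|\hat\theta_*-\theta|$. As $\gamma^{1/8}\ge N^{-1/8}$, the first assertion follows.

Consequently, with probability tending to one, the standardized residuals are within $C\gamma^{1/8}$ of $(e_i)$ in root mean square. The second assertion follows because $\min_xN^{-1}\sum|e_i-x|\to E|e-\mu|$ in probability. □

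**Proof of Theorem 4.1.** Work in Case 1, and put $W(\tau)=Z+R(\tau)-ER(\tau)$, so that $E|W(\tau)|^2\le C/N$. The matrix $\xi(\tau)$ is Lipschitz in $\tau$. By Lemmas A.2 and A.3, for small $\gamma_0$ there is an event with probability tending to one on which $|\tau_0-\theta|\le2\Delta_0$ and

$$|\Phi(\tau)-\theta|\le\tfrac14|\tau-\theta|+C|W(\tau)|\qquad\text{whenever }|\tau-\theta|\le2\Delta_0. \tag{A.5}$$

We argue on this event.

Rounding at stage $j+1$ moves a point by at most $\Delta_j/4$. So if $|\tau_j-\theta|\le2\Delta_j$ and $C|W(\tau_j)|\le\Delta_j/4$, then $|\tau_{j+1}-\theta|\le2\Delta_{j+1}$. The number of points of the $j$th lattice within $2\Delta_j$ of $\theta$ is bounded in terms of $r$. Note that $n\to\infty$ and $\Delta_n>N^{-1/2}/2$. For fixed $J$, Chebyshev's inequality gives

$$\operatorname{pr}(|\tau_{n-J}-\theta|>2\Delta_{n-J})\le o(1)+\sum_{j<n-J}\frac{C}{N\Delta_j^2}\le o(1)+C4^{-J}.$$

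Given $\zeta>0$, choose $J$ so that $C4^{-J}<\zeta$.

At any of the remaining stages, a bound $|\tau_j-\theta|\le\Lambda N^{-1/2}$ confines $\tau_j$ to a nonrandom set whose size is bounded in terms of $\Lambda$. For large $N$, this set lies in the ball where (A.5) holds. By Chebyshev's inequality there is then a constant $\Lambda'$ such that the bound implies $|\tau_{j+1}-\theta|\le\Lambda'N^{-1/2}$, except on an event of probability at most $\zeta/J$. Applying this $J$ times gives $\tau_n-\theta=O_p(N^{-1/2})$. One more use of (A.5) proves (a).

If $\gamma\to0$, Lemma A.2 and the same restriction to boundedly many lattice points give $R(\tau_n)=o_p(N^{-1/2})$. Also $\hat B\xi(\tau_n)-B\xi\to0$ in probability. Hence

$$\hat\theta_A-\theta=(B\xi)^{-1}Z+o_p(N^{-1/2}),$$

which is (b). □

**Proof of Theorem 4.2.** For large $\Lambda$, the point $\tau_n$ is, with probability close to one, among the boundedly many lattice points within $\Lambda N^{-1/2}$ of $\theta$. It therefore suffices to prove the result with $\tau_n$ replaced everywhere by a nonrandom sequence $\tau=\theta+O(N^{-1/2})$. The index $\hat\jmath$ then depends only on the first $n_0$ errors.

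Write $M_j=M(T_j)$, $V_j=\operatorname{var}T_j(e)$ and $B_j=E\{eT_j'(e)\}$. We have $n_0\ge\gamma^{-1/2}$ and

$$E\,n_0^{-1}\sum_{i\le n_0}(\tilde e_i-e_i)^2\le C(p/n_0+N^{-1})\le C\gamma^{1/2}.$$

Both $T_j(x)$ and $xT_j'(x)$ are bounded by $M_j$ and are $M_j$-Lipschitz. Hence

$$E|\tilde V_j-V_j|+E|\tilde B_j-B_j|\le CM_j^2\gamma^{1/4}.$$

By the definition of $J_N$, which tends to infinity,

$$\max_{j\le J_N}\big(|\tilde V_j-V_j|+|\tilde B_j-B_j|\big)=o_p(1). \tag{A.6}$$

In part (b), set $T=s$ and $B=\mathcal I$. In both parts, let $\bar T_j=T_j-T-E\{T_j(e)-T(e)\}$. We claim that

$$\int \bar T_{\hat\jmath}^2f_e=o_p(1),\qquad B_{\hat\jmath}=B+o_p(1). \tag{A.7}$$

In (a) this follows by dominated convergence.

In (b), $sf_e=-(xf_e)'$ is integrable, so $Es(e)=0$. Also $\mathcal I>0$, since $xf_e$ cannot be constant. Integration by parts gives $B_j=E\{T_j(e)s(e)\}$, whence

$$V_j-2B_j=\int \bar T_j^2f_e-\mathcal I.$$

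The function $s$ is even, and the $T_j$ are dense among the even functions in $L^2(f_e)$. Now (A.6) and the definition of $\hat\jmath$ give the first part of (A.7). The second part follows by the Cauchy–Schwarz inequality.

Lemma A.2 in Case 2 gives

$$U_{T_j}(\tau)=-B_j\xi(\tau-\theta)+N^{-1}\sum_iw_iT_j(e_i)+R_j,\qquad E|R_j|\le CM_j\gamma^cN^{-1/2}.$$

Summing over $j\le J_N$ shows that $R_{\hat\jmath}=o_p(N^{-1/2})$.

Because $\sum w_i=0$, it remains to show that $N^{-1/2}\sum w_i\bar T_{\hat\jmath}(e_i)=o_p(1)$. Given the first $n_0$ errors, the part of this sum with $i>n_0$ has mean zero and second moment at most $C\int \bar T_{\hat\jmath}^2f_e=o_p(1)$. For the other part,

$$E\max_{j\le J_N}\Big|N^{-1/2}\sum_{i\le n_0}w_i\bar T_j(e_i)\Big|^2\le\frac{Cn_0}{N}\sum_{j\le J_N}\{M_j^2+ET^2(e)\}\to0.$$

Substituting in (3.3) and using (A.6) and (A.7) gives (4.1) with $\varphi=T/B$. □

## APPENDIX B. NECESSITY OF THE LEVERAGE CONDITION

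**Proof of Theorem 4.3.** We construct a variable that is orthogonal to every function of the residuals but correlated with the right side of (4.1). Fix a coordinate $l$. We may assume $E\varphi(e)=0$. Put

$$O_N=N^{-1/2}\sum_iw_{il}\varphi(e_i),\qquad F=H\operatorname{diag}(w_{1l},\dots,w_{Nl}),$$

$$L_N=\sum_{i,j}F_{ij}\ell(e_i)e_j-\operatorname{tr}F=\sum_iF_{ii}s(e_i)+\sum_{i\ne j}F_{ij}\ell(e_i)e_j.$$

The variables $e_i$, $\ell(e_i)$ and $s(e_i)$ all have mean zero. Thus the off-diagonal terms are orthogonal to every function of a single error, and terms belonging to different unordered pairs are orthogonal to each other. It follows that

$$EL_N^2\le C\sum_{i,j}F_{ij}^2\le CN,\qquad N^{-1/2}E(O_NL_N)=E\{\varphi(e)s(e)\}\,N^{-1}\sum_ih_{ii}w_{il}^2. \tag{B.1}$$

Now let $e$ denote the error vector, and let $\chi$ be a smooth bounded function on $\mathbb R^N$ with bounded gradient. Integration by parts in each coordinate gives

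$$E[L_N\,\chi\{(I-H)e\}]=E[\nabla\chi\{(I-H)e\}^t(I-H)Fe]=0, \tag{B.2}$$

because $(I-H)H=0$. By approximation in $L^2$, the left side of (B.2) vanishes for every bounded measurable $\chi$.

By (4.1), some function of the standardized data $Q(\theta)\beta+e$ differs from $O_N$ by $o_p(1)$, uniformly in $\beta$. Draw $\beta$ so that $Q(\theta)\beta=R\,H\zeta$, where $\zeta$ is an independent standard normal vector. For fixed $N$, as $R\to\infty$, the total variation distance between the laws of

$$(e,\ e+RH\zeta)\qquad\text{and}\qquad(e,\ (I-H)e+RH\zeta)$$

tends to zero. Choose $R=R_N$ large enough, and then fix a suitable value of $\zeta$. This produces functions $\chi_N$ of $(I-H)e$ alone with $\chi_N-O_N=o_p(1)$.

For fixed $\Lambda$, we have $[\chi_N]_\Lambda-[O_N]_\Lambda\to0$ in $L^2$. Applying (B.2) to $[\chi_N]_\Lambda$ and using the first part of (B.1),

$$\limsup_N N^{-1/2}|E(O_NL_N)|\le C\sup_N\big\{E(O_N-[O_N]_\Lambda)^2\big\}^{1/2}.$$

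The variables $O_N^2$ are uniformly integrable. To see this, split $\varphi$ into a centered bounded part, whose weighted sums have bounded fourth moments, and a part of arbitrarily small variance. The right side therefore tends to zero as $\Lambda\to\infty$.

The second part of (B.1) now gives $N^{-1}\sum h_{ii}w_{il}^2\to0$. Summing over $l$ proves (4.2). □
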